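\documentclass[a4paper,10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{rmq}[theo]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kent}{\mathcal{K}_{\mathrm{ent}}}
\newcommand{\Ksp}{\mathcal{K}_{\mathrm{sp}}}
\newcommand{\Kdiag}{\mathcal{K}_{\mathrm{diag}}}

\begin{document}
\title{The cost of the response dimension in $\ell_1$-oracle inequalities for finite mixtures of multivariate Gaussian regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Devijver's $\ell_1$-oracle inequality for mixtures of Gaussian regressions requires a regularization parameter quadratic in the dimension $q$ of the response. We study the smallest possible factor in front of $\sqrt{\log(p)/n}$, in the worst case over fixed designs. The number $k\ge2$ of components is fixed, the parameters are bounded, $p\ge n^3$, $\log p=o(n)$, and $n$ is large compared with $q$. If the covariance matrices and their inverses have bounded entries, the optimal factor has order $q$, and no estimator with values in the model does better. If they have bounded eigenvalues, the Lasso needs a factor of order at least $\min(\kappa,\sqrt q)$ to reach the leading constant $1+\kappa^{-1}$. For the leading constant one, the optimal order is $\sqrt q$. A last example, with exponentially many covariates, shows that approximate minimizers of the Lasso criterion need a power of $q$ for any fixed leading constant, once the allowed condition number is a large enough constant.
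\end{abstract}

\maketitle

\section*{Introduction}
In a Gaussian linear model with $n$ observations and $p$ normalized covariates, the Lasso \cite{Tib} satisfies an $\ell_1$-oracle inequality with leading constant one as soon as its regularization parameter $\lambda$ is of order $\sqrt{\log(p)/n}$. No condition on the Gram matrix is needed; see \cite{RT}, and also \cite{MM}. This order is minimax optimal over $\ell_1$-balls \cite{RWY}.

For heterogeneous data, St\"adler, B\"uhlmann and van de Geer \cite{SBG} studied the $\ell_1$-penalized likelihood in mixtures of $k$ Gaussian regressions. Meynet \cite{Mey} proved an $\ell_1$-oracle inequality for scalar responses, and Devijver \cite{Dev} extended it to responses in $\R^q$. For bounded parameters, a normalized design and fixed $k$, her result reads
\begin{equation}\label{oi}
E\,KL_n(s_0,\hat s(\lambda))\le(1+\kappa^{-1})\inf_{s\in S}\big\{KL_n(s_0,s)+\lambda|s|_1\big\}+\lambda+\varepsilon_n
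\end{equation}
whenever $\lambda\gtrsim\kappa\,q^2(\log n)^2\sqrt{\log(p)/n}$. Here $\varepsilon_n\to0$ for fixed $q$. For mixtures of experts with eigenvalue bounds, Nguyen et al.\ \cite{NNCM} obtain $q^{5/2}$ in place of $q^2$, and leave the optimal rates open. Neither work says whether the factors $q$ and $\kappa$ are needed at all. The lower bounds for linear models cannot produce them.

We show that they are needed when $k\ge2$. We work with fixed designs, $p\ge n^3$ and $\log p=o(n)$, and let $n$ grow for each $q$.
\begin{itemize}
\item Under eigenvalue bounds on the covariances, \eqref{oi} requires $\lambda\gtrsim(\kappa\wedge\sqrt q)\sqrt{\log(p)/n}$. This is our main result. It is sharp for $\kappa\ge\sqrt q$, and in particular for the leading constant one.
\item Under entrywise bounds, as in \cite{Dev}, the factor $\kappa q^2(\log n)^2$ can be replaced by $q$, and by nothing of smaller order. The lower bound holds for every estimator with values in the model.
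\end{itemize}
The model selection theorem behind \eqref{oi} also covers approximate minimizers. For these we show that a factor $q^{1/15}$ is needed for any fixed leading constant, even under eigenvalue bounds which depend only on that constant. In this last example $p$ is exponential in $n$.

The main result comes from the following effect. The loss $KL_n$ involves all $k$ components at each design point, whereas the data show only one. Suppose that a bias is spread over many response coordinates, and is too expensive in $\ell_1$-norm to be removed. If the noise is correlated, part of it can be compensated cheaply by moving a few other coordinates. The oracle does so for all the components, and the Lasso only for the observed one.

To our knowledge these lower bounds are new. Lecu\'e and Mendelson \cite{LM} study the gap between exact and nonexact oracle inequalities, in terms of the rate in $n$. Schliserman and Koren \cite{SK} prove lower bounds depending on the output dimension for empirical risk minimization, with specially built convex losses and a Frobenius constraint. Our upper bound is included to show sharpness, and adapts the multivariate contraction method of \cite{vdG,Mau}. The last example borrows a finite difference identity from private information retrieval \cite{BIM,HR}, and combines it with the Maiorana--McFarland construction of bent functions \cite{McF}.

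Section \ref{s1} describes the framework and Section \ref{s2} states the results. Section \ref{s3} derives them from four propositions, which are proved in Section \ref{s4}. Three lemmas are left to Section \ref{s5}.

\section{Notations and framework}\label{s1}
\subsection{The mixture model}
The design $x_1,\dots,x_n\in\R^p$ is deterministic. The responses $Y_i\in\R^q$ are independent, with densities $s_0(\cdot|x_i)$. Let $\varphi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$. For $\xi=(\pi_r,\beta_r,\Sigma_r)_{r\le k}$, where $\beta_r\in\R^{q\times p}$ and $\sum_r\pi_r=1$, put
$$s_\xi(y|x)=\sum_{r=1}^k\pi_r\,\varphi_{\Sigma_r}(y-\beta_rx),\qquad |s_\xi|_1=\sum_{r,z,j}|\beta_{r,z,j}|.$$

\subsection{Boundedness assumptions}
Fix $k$ and positive numbers $a_\pi\le1/k$, $A_\beta$, $A_\Sigma$, $\tilde A_\Sigma$. We call these five numbers the \emph{model constants}. For the lower bounds we assume $A_\Sigma\tilde A_\Sigma>1$, since otherwise at most one covariance matrix is allowed below. Consider the compact sets of positive definite matrices
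\begin{align*}
\Kent&=\{\Sigma:\ |\Sigma_{z,z'}|\le\tilde A_\Sigma\text{ and }|(\Sigma^{-1})_{z,z'}|\le A_\Sigma\text{ for all }z,z'\},\\
\Ksp&=\{\Sigma:\ \text{the eigenvalues of $\Sigma$ lie in }[1/A_\Sigma,\tilde A_\Sigma]\}\subset\Kent,
\end{align*}
and the set $\Kdiag$ of diagonal matrices in $\Ksp$. For a nonempty closed set $\K\subset\Kent$, the model is
$$S=\Big\{s_\xi:\ \pi_r\ge a_\pi,\ \Sigma_r\in\K,\ \max_{i\le n}|\beta_rx_i|_\infty\le A_\beta\text{ for all }r\Big\},$$
and we assume $s_0\in S$. The class $\Kent$ corresponds to the arXiv version of \cite{Dev}, and $\Ksp$ to \cite{NNCM}. We read the bound on the means at the design points. We omit the positive lower bounds of \cite{Dev} on the means and on the entries, which cannot hold as written: the mean vanishes at $x=0$, and for $q\ge2$ a matrix and its inverse cannot both have only positive entries.

We shall use
$$B(\K)=\max_{\Sigma\in\K}\max_z\sum_{z'}|(\Sigma^{-1})_{z,z'}|.$$
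It satisfies $B(\Kdiag)\le A_\Sigma$, $B(\Ksp)\le\sqrt qA_\Sigma$ and $B(\Kent)\le qA_\Sigma$.

\subsection{Loss and penalized likelihood}
The loss is $KL_n(s_0,s)=\frac1n\sum_iKL(s_0(\cdot|x_i),s(\cdot|x_i))$. For $\lambda>0$, a \emph{Lasso} $\hat s(\lambda)$ is any measurable minimizer over $S$ of
$$-\frac1n\sum_{i=1}^n\log s(Y_i|x_i)+\lambda|s|_1.$$
An \emph{$\eta$-Lasso} is an estimator in $S$ whose criterion is within $\eta$ of the minimum. We write
$$\|x\|_{\max,n}^2=\frac1n\sum_{i=1}^n\max_jx_{i,j}^2,\qquad r_n=\|x\|_{\max,n}\sqrt{\frac{\log p}n}.$$

\section{Lower bounds and oracle inequality}\label{s2}
In the first two theorems, $p=p_n$ is any sequence such that
\begin{equation}\label{regime}
p\ge n^3\quad\text{and}\quad\log p=o(n).
\end{equation}
The number $\gamma>0$ may depend on $q$ and $\kappa$, but not on $n$.

\begin{theo}\label{thsp}
Let $k\ge2$ and $\K=\Ksp$, and assume \eqref{regime}. There are $c,\kappa_0>0$, depending only on the model constants, with the following property. Let $q$ and $\kappa\le\infty$ satisfy $\kappa\wedge\sqrt q\ge\kappa_0$. Then there is $\gamma>0$ and, for every large $n$, a design with entries in $\{-1,0,1\}$, such that any Lasso with
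$$\lambda=c\,(\kappa\wedge\sqrt q)\,r_n$$
satisfies, for some $s_0\in S$,
$$E\,KL_n(s_0,\hat s(\lambda))\ge(1+\kappa^{-1})\inf_{s\in S}\big\{KL_n(s_0,s)+\lambda|s|_1\big\}+\gamma.$$
\end{theo}

\begin{theo}\label{thent}
Let $k\ge2$ and $\K=\Kent$, and assume \eqref{regime}. There are $c,q_0>0$, depending only on the model constants, with the following property. For $q\ge q_0$ there is $\gamma>0$ and, for every large $n$, a design with entries in $\{-1,0,1\}$, such that any estimator $\hat s$ with values in $S$ satisfies, for some $s_0\in S$,
$$E\,KL_n(s_0,\hat s)\ge c\,q\,r_n|s_0|_1+\gamma.$$
\end{theo}

The matching upper bound holds for all $n,p,q,k$ and all designs.

\begin{theo}\label{thup}
Let $\K\subset\Kent$ be closed, $s_0\in S$ and $V=2(A_\beta+\tilde A_\Sigma^{1/2})$. Assume that
\begin{equation}\label{lambda}
\lambda\ge21\,B(\K)\,V\,\|x\|_{\max,n}\sqrt{\frac{\log(4p)}n}.
\end{equation}
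Then, for $\eta\ge0$, every $\eta$-Lasso $\hat s$ satisfies
$$E\,KL_n(s_0,\hat s)\le\inf_{s\in S}\big\{KL_n(s_0,s)+\lambda|s|_1\big\}+\eta+\frac k{\sqrt n}\Big(\log\frac1{a_\pi}+12q^2A_\Sigma V^2\Big).$$
\end{theo}

To summarize, work under \eqref{regime}. Let $L^*$ be the infimum of the numbers $L$ such that \eqref{oi} holds for all large $n$, all designs, all $s_0\in S$ and all $\lambda\ge Lr_n$, with some sequence $\varepsilon_n\to0$. This sequence may depend arbitrarily on $q$ and $\kappa$. In the two lower bounds $r_n\to0$, so that $\lambda+\varepsilon_n$ cannot absorb $\gamma$. For large $q$, and up to factors depending only on the model constants, we obtain:
\begin{center}
\begin{tabular}{lll}
covariances & leading constant $1+\kappa^{-1}$ & optimal factor\\\hline
$\Kent$ & $1\le\kappa\le\infty$ & $L^*\asymp q$\\
$\Ksp$ & $\sqrt q\le\kappa\le\infty$ & $L^*\asymp\sqrt q$\\
$\Ksp$ & $\kappa_0\le\kappa\le\sqrt q$ & $\kappa\lesssim L^*\lesssim\sqrt q$\\
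$\Kdiag$ & $1\le\kappa\le\infty$ & $L^*\lesssim1$
\end{tabular}
\end{center}

We do not close the gap in the third line. In particular, for $\Ksp$ and fixed $\kappa$, we do not claim that the exact Lasso needs a power of $q$. However, Theorem 3.1 of \cite{Dev}, like Theorem \ref{thup}, also bounds the risk of every $\eta$-Lasso by a constant times $\lambda|s_0|_1+\lambda+\eta$, plus a vanishing remainder. Such a statement does need a power of $q$, whatever the constant.

\begin{theo}\label{thapp}
Let $C\ge1$, $k=2$, $A_\beta=2$, $\tilde A_\Sigma=1$ and $\K=\Ksp$. There is $A_\Sigma$, depending only on $C$, such that the following holds for infinitely many $q$. For every $\eta\in(0,1]$ and every large $n$, there exist $p$, a design with entries in $\{-1,0,1\}$ and $s_0\in S$ such that, for each $0<\lambda\le q^{1/15}r_n$, some $\eta$-Lasso $\hat s$ satisfies
$$E\,KL_n(s_0,\hat s)\ge C\big(\lambda|s_0|_1+\lambda+\eta\big)+\eta.$$
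\end{theo}

Here $\log p$ is a small multiple of $n$, so \eqref{regime} is not satisfied. We do not claim that the exponent $1/15$ is optimal.

\begin{rmq}
Theorem \ref{thsp} is a mixture effect. For $k=1$, let $e_i$ be the Gaussian errors. The part of the centered criterion which involves $\beta$ is then linear, with coefficients bounded by $A_\Sigma\max_j|\frac1n\sum_ix_{i,j}e_i|_2$. When $q\le\log p$, Gaussian concentration bounds this by a multiple of $r_n$ which does not depend on $q$, with probability at least $1-1/p$.
\end{rmq}

\section{Proofs of the theorems}\label{s3}
\subsection{Notations}\label{nota}
We write $A=A_\beta$, $\langle y,y'\rangle_\Omega=y^t\Omega y'$ and $|y|_\Omega^2=\langle y,y\rangle_\Omega$. Limits are taken as $n\to\infty$, with $q$ and $\kappa$ fixed.

For Theorems \ref{thsp} and \ref{thent} we rescale the responses so that $A_\Sigma=\tilde A_\Sigma>1$. This multiplies $A$ and $\lambda$ by factors depending only on the model constants. We put $\rho=1-1/A_\Sigma\in(0,1)$, so that $1+\rho\le A_\Sigma$ and $(1-\rho)^{-1}=\tilde A_\Sigma$.

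\smallskip\noindent\emph{The design.} Let $\delta\in(0,1/2]$, to be fixed in Proposition \ref{phid}. Set
$$d=\lfloor\tfrac13\log_2p\rfloor,\qquad\ell=\lfloor\delta n/d\rfloor,\qquad N=d\ell,\qquad\delta_n=N/n.$$
By \eqref{regime}, $\delta_n\to\delta$. On the first $N$ rows, the columns of the design are the sign vectors of Lemma \ref{ldesign}, repeated if necessary. There are at most $2^{d+2}\ell^2\le p^{1/3}n^2\le p$ of them, and one is constant. We set $x_i=0$ for $i>N$, so that $r_n=\delta_n\sqrt{\log(p)/N}$. For large $n$ we have $d\ge\frac13\log p$. Lemma \ref{ldesign} then shows that every $f\in\R^N$ can be written
\begin{equation}\label{interp}
f=(b^tx_i)_{i\le N}\quad\text{with}\quad r_n|b|_1\le3\delta_n|f|_\infty.
\end{equation}

\noindent\emph{A random true density.} Choose $\Sigma=\Omega^{-1}\in\K$ and $w\in\R^q$ such that
$$|w|_\infty\le a:=\frac A{4k+1},\qquad W:=|w|_\Omega\ge1.$$
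Let $M_{l,i}$, for $l\le k$ and $i\le N$, be independent and uniform on the $2k$ points $(4r\pm1)w$, $r=1,\dots,k$. Let $s_0\in S$ have weights $1/k$, covariances $\Sigma$ and means $\beta_lx_i=M_{l,i}$, with coefficients given by \eqref{interp}. Thus
$$Y_i=M_i+e_i\quad(i\le N),\qquad Y_i=e_i\quad(i>N),$$
where $M_i=M_{Z_i,i}$, the labels $Z_i$ are uniform and $e_i\sim\mathcal N(0,\Sigma)$. Let $(e_i')$ be an independent copy of $(e_i)$. The symbol $\EE$ denotes the expectation over all these variables, including $s_0$.

For $\mu=(\mu_1,\dots,\mu_k)\in(\R^q)^k$, define
$$F(\mu;M,e)=\min_r\Big\{\tfrac12|M-\mu_r|_\Omega^2+\langle e,M-\mu_r\rangle_\Omega\Big\},\qquad T(s_\xi)=\frac1N\sum_{i\le N}F\big((\beta_rx_i)_r;M_i,e_i\big).$$
Define $T'$ in the same way, with $e_i'$ in place of $e_i$.

\smallskip\noindent\emph{The two-block example.} For Theorem \ref{thsp} we take two blocks of coordinates, of sizes $q_1$ and $q_2$, with $q_1+q_2\le q$. Let $v$ and $u$ be the indicator vectors of the first $q_1$ and of the next $q_2$ coordinates, normalized in $\ell_2$. We choose
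\begin{equation}\label{arrow}
\Omega=I+\rho(uv^t+vu^t),\qquad w=a\sqrt{q_2}\,u,\qquad H=A\sqrt{q_1}.
\end{equation}
The eigenvalues of $\Omega$ lie in $[1-\rho,1+\rho]$. Hence $\Sigma\in\Ksp$, and $W=a\sqrt{q_2}$.

\subsection{Main propositions}
The first proposition does not assume that the responses follow the model.

\begin{prop}\label{pdev}
Let $Y_1,\dots,Y_n$ be independent, and let $V\ge\tilde A_\Sigma^{1/2}$ satisfy $A+(EY_{i,z}^4)^{1/4}\le V$ for all $i,z$. Put
$$\nu_n(s)=\frac1n\sum_{i=1}^n\big(\log s(Y_i|x_i)-E\log s(Y_i|x_i)\big).$$
If $\lambda>0$ satisfies \eqref{lambda}, then
$$E\sup_{s\in S}\{\nu_n(s)-\lambda|s|_1\}\le\frac k{\sqrt n}\Big(\log\frac1{a_\pi}+12q^2A_\Sigma V^2\Big).$$
\end{prop}

The second one says that a gain on the observed components enters the risk only with weight $1/k$.

\begin{prop}\label{phid}
In Section \ref{nota}, one can choose $\delta$ independently of $n$ so that the following holds for large $n$. Every estimator $\hat s$ with values in $S$ satisfies
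\begin{equation}\label{test}
\delta_n^{-1}\EE\,KL_n(s_0,\hat s)\ge\Big(1-\frac1k\Big)\Big(\frac{W^2}2-kW\Big)+\frac1k\EE\,T'(\hat s)-1-\log k.
\end{equation}
If $\hat s$ is a Lasso and $\lambda\to0$, then also
\begin{equation}\label{train}
\EE\,T(\hat s)+\delta_n^{-1}\lambda\,\EE|\hat s|_1\le\frac{W^2}2+1+\log k+o(1).
\end{equation}
\end{prop}

The third one bounds this gain in the two-block example.

\begin{prop}\label{pgain}
Assume \eqref{arrow} and $W\ge\max(1,2H,\log k+Aq_1)$. Every estimator $\hat s$ with values in $S$ satisfies
$$\min\big(\EE\,T(\hat s),\EE\,T'(\hat s)\big)\ge\frac{W^2}2-\rho HW-4kW-30(2A+3)\frac{r_n}{\delta_n}\EE|\hat s|_1-o(1).$$
\end{prop}

The last one is combinatorial.

\begin{prop}\label{pcode}
For infinitely many $q$, there are an orthogonal projector $\Pi$ on $\R^q$ and an integer $n_0$ with the following property. For each large multiple $N$ of $n_0$, there is a set $\mathcal U\subset\{-1,1\}^N$, containing $(1,\dots,1)$, such that:
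\begin{itemize}
\item $\log|\mathcal U|\le Nq^{-2/15}/16$;
\item for every $c\in\{0,1\}^N$, there is an $N\times q$ matrix with columns in $\mathcal U$ whose rows $h_i$ satisfy $\Pi h_i=c_ih_i$.
\end{itemize}
\end{prop}

\subsection{Proof of Theorem \ref{thsp}}
\emph{Choice of the constants.} We use \eqref{arrow}. Fix $q_1$, depending only on the model constants, such that $\rho H\ge\max(400k,50A)$. Put
$$q_2=\lfloor\min(q/2,\kappa^2)\rfloor,\qquad G=\rho HW,\qquad L=c(\kappa\wedge\sqrt q).$$
If $\kappa_0\ge2$, then $\frac a2(\kappa\wedge\sqrt q)\le W\le A\kappa$. Hence, for $c$ small enough,
\begin{equation}\label{small}
\max\Big(4kW,\ \frac{W^2}{2\kappa},\ 6kq_1AL\Big)\le\frac G{100}.
\end{equation}
Next take $\kappa_0$ so large that $q\ge2q_1$, that Proposition \ref{pgain} applies, and that
$$1+\log k+H^2\le G/100,\qquad L\ge3000(2A+3).$$
Finally, take $\delta$ from Proposition \ref{phid}.

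\smallskip\noindent\emph{Risk of the Lasso.} Let $\hat s$ be a Lasso with $\lambda=Lr_n$, and let $U=\lambda\EE|\hat s|_1/\delta_n$. The means are bounded, so $\EE\,T(\hat s)$ is finite, and $U$ is finite by \eqref{train}. Proposition \ref{pgain} gives
$$\min\big(\EE\,T(\hat s),\EE\,T'(\hat s)\big)\ge W^2/2-1.01G-U/100-o(1).$$
With \eqref{train}, this yields $0.99U\le1.02G+o(1)$. For large $n$ we get $U\le2G$, and then $\EE\,T'(\hat s)\ge W^2/2-1.04G$. By \eqref{test},
\begin{equation}\label{lasso}
\delta_n^{-1}\EE\,KL_n(s_0,\hat s)\ge\frac{W^2}2-\frac Gk-0.04\,G.
\end{equation}

\noindent\emph{Risk of the oracle.} For $r\le k$ and $i\le N$, put
$$D_{r,i}=\#\{l:M_{l,i}=(4r+1)w\}-\#\{l:M_{l,i}=(4r-1)w\}.$$
Let $\sigma_{r,i}\in\{-1,1\}$ be its sign, with $\sigma_{r,i}=1$ if $D_{r,i}=0$. Let $\bar s\in S$ have weights $1/k$, covariances $\Sigma$ and means $4rw+\sigma_{r,i}Hv$ for $i\le N$. The term $4rw$ uses only the constant column, and the other term involves only $q_1$ coordinates. By \eqref{interp},
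$$\delta_n^{-1}\lambda|\bar s|_1\le3kq_1AL+o(1)\le G/200+o(1).$$

If $M_{l,i}=(4r+\theta)w$ with $\theta=\pm1$, we bound $\bar s$ from below by its $r$th term. The divergence of $\mathcal N(M_{l,i},\Sigma)$ with respect to $\bar s(\cdot|x_i)$ is then at most
$$\log k+\tfrac12|\theta w-\sigma_{r,i}Hv|_\Omega^2=\log k+\tfrac12(W^2+H^2)-\theta\sigma_{r,i}G.$$
By convexity,
$$KL\big(s_0(\cdot|x_i),\bar s(\cdot|x_i)\big)\le\log k+\tfrac12(W^2+H^2)-\frac Gk\sum_r|D_{r,i}|.$$
Each $D=D_{r,i}$ is a sum of $k$ independent variables, which equal $1$ and $-1$ with probability $1/(2k)$ each, and $0$ otherwise. So $\EE D^2=1$ and $\EE D^4=4-3/k$. H\"older's inequality gives, for $k\ge2$,
$$\EE|D|\ge(\EE D^2)^{3/2}(\EE D^4)^{-1/2}=(4-3/k)^{-1/2}\ge\frac1k+\frac18.$$
Since $\bar s=s_0$ on the rows $i>N$, we obtain
$$\delta_n^{-1}\EE\,KL_n(s_0,\bar s)\le W^2/2-G/k-0.115\,G.$$
Using \eqref{small} and $\kappa\ge1$,
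$$\delta_n^{-1}(1+\kappa^{-1})\,\EE\big[KL_n(s_0,\bar s)+\lambda|\bar s|_1\big]\le\frac{W^2}2-\frac Gk-0.095\,G+o(1).$$
Compare this with \eqref{lasso}. For large $n$, the inequality of the theorem holds on average over $s_0$, with $\gamma=\delta G/20$. It therefore holds for some $s_0$.\qed

\subsection{Proof of Theorem \ref{thent}}
Let $\mathbf 1=(1,\dots,1)^t$. Take $\Omega=I+\rho\mathbf 1\mathbf 1^t$ and $w=a\mathbf 1$. The entries of $\Omega$ are at most $1+\rho$, and the eigenvalues of $\Sigma$ are at most $1$. Hence $\Sigma\in\Kent$, and $W^2\ge\rho a^2q^2$.

For fixed $\mu$ and $M$, the $r$th term in $F(\mu;M,e_i')$ has the form $d_r^2/2+d_r\zeta_r\ge-\zeta_r^2/2$, where $\zeta_r$ is standard normal. So $\EE\,T'(\hat s)\ge-k/2$. For $q$ large enough, \eqref{test} gives $\EE\,KL_n(s_0,\hat s)\ge\delta_nW^2/5$.

On the other hand, $r_n|s_0|_1\le3\delta_nkqA$ by \eqref{interp}. With $c=\rho a^2/(30kA)$, we get $cqr_n|s_0|_1\le\delta_nW^2/10$. The claim holds on average over $s_0$ with $\gamma=\delta W^2/20$, hence for some $s_0$.\qed

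\subsection{Proof of Theorem \ref{thup}}
We have $(EY_{i,z}^4)^{1/4}\le A+3^{1/4}\tilde A_\Sigma^{1/2}$, so Proposition \ref{pdev} applies. For each $s\in S$, the definition of an $\eta$-Lasso gives
$$KL_n(s_0,\hat s)\le KL_n(s_0,s)+\lambda|s|_1+\eta-\nu_n(s)+\big(\nu_n(\hat s)-\lambda|\hat s|_1\big).$$
Take expectations and use $E\nu_n(s)=0$.\qed

\subsection{Proof of Theorem \ref{thapp}}
Choose $A_\Sigma=\chi>1$ such that $\chi/8-3>(2C+1)(5+\log\chi)$. Take $q,\Pi,n_0$ from Proposition \ref{pcode}, and put
$$\Omega=\Sigma^{-1}=I+(\chi-1)\Pi,\qquad\delta=\frac\eta{q(5+\log\chi)}.$$
Let $N$ be the largest multiple of $n_0$ not exceeding $\delta n$. The columns of the design are the elements of $\mathcal U$, completed by $n-N$ zeros. Then $\lambda\le q^{1/15}r_n\le\delta/4$.

By Proposition \ref{pcode}, there is $h_0\in\{-1,1\}^q$ with $\Pi h_0=h_0$. Index the two components by $r=\pm1$. Let $s_0$ have weights $1/2$, covariances $\Sigma$ and means $rh_0$ for $i\le N$. Using the constant column, $|s_0|_1=2q$, so $\lambda|s_0|_1+\lambda\le\eta$. We again denote the Gaussian errors by $e_i$.

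For $i\le N$, let $\hat z_i\in\{-1,1\}$ minimize $|Y_i-\hat z_ih_0|_\Omega$. For each $r$, apply Proposition \ref{pcode} with $c_i=0$ if $\hat z_i=r$, and $c_i=1$ otherwise. This gives vectors $h_{r,i}$. Let $\tilde s$ have weights $1/2$, covariances $\Sigma$ and means $rh_0+h_{r,i}$. Each coordinate of each mean uses at most two columns, so $\tilde s\in S$ and $|\tilde s|_1\le4q$.

\smallskip\noindent\emph{The criterion of $\tilde s$ is small.} Every density in $S$ is bounded by $(\chi/2\pi)^{q/2}$. Moreover $\det\Omega\ge1$, $|h_{\hat z_i,i}|_\Omega^2=q$ and $|Y_i-\hat z_ih_0|_\Omega\le|e_i|_\Omega$. For $s\in S$ and $i\le N$, it follows that
$$\log\frac{s(Y_i|x_i)}{\tilde s(Y_i|x_i)}\le\frac q2\log\chi+\log2+q+|e_i|_\Omega^2.$$
For $i>N$, $\tilde s$ is the true density, and $s$ depends only on its weights and covariances, which range over a compact set. By the uniform law of large numbers, these rows contribute at most $o_P(1)$ to the difference of the criteria. Finally $\lambda|\tilde s|_1\le\delta q$. So the criterion of $\tilde s$ exceeds the minimum by at most $\delta q(4+\log\chi)+o_P(1)$. This is less than $\eta$ with probability tending to one, uniformly in $\lambda$. Let $\hat s=\tilde s$ when the excess is at most $\eta$, and let $\hat s$ be a Lasso otherwise. Then $\hat s$ is an $\eta$-Lasso.

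\smallskip\noindent\emph{The loss of $\tilde s$ is large.} For $i\le N$, the true mean $-\hat z_ih_0$ lies at squared $\Omega$-distances $\chi q$ and $4\chi q+q$ from the two means of $\tilde s$. Since $d^2/2+d\zeta\ge d^2/4-\zeta^2$, for fixed $\mu,M$ and $e\sim\mathcal N(0,\Sigma)$ we have
$$E_eF(\mu;M,e)\ge\tfrac14\min_r|M-\mu_r|_\Omega^2-2.$$
Bound $s_0$ from below by one of its two terms, and $\tilde s$ from above by the larger of its two Gaussian densities. This gives
$$KL\big(s_0(\cdot|x_i),\tilde s(\cdot|x_i)\big)\ge\frac12\sum_{M=\pm h_0}E_eF\big((rh_0+h_{r,i})_r;M,e\big)-\log2\ge\frac{\chi q}8-3.$$
Hence $E\,KL_n(s_0,\hat s)\ge\delta q(\chi/8-3)-o(1)$, which exceeds $(2C+1)\eta$ for large $n$.\qed

\section{Proofs of the propositions}\label{s4}
\subsection{Proof of Proposition \ref{pdev}}
We use the Sudakov--Fernique inequality \cite[Theorem 2.2.3]{AT}: if two separable Gaussian processes have the same mean function, and the increments of the first have smaller variances, then the first has the smaller expected supremum.

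Let $g_i$ and $g_{i,r}$ be independent standard normal variables. Put $B=B(\K)$ and $\Lambda=n\lambda/(4\sqrt{2\pi}B)$. By \eqref{lambda}, $\Lambda\ge2V\|x\|_{\max,n}\sqrt{n\log(4p)}$. Symmetrization, followed by Jensen's inequality with $E|g_i|=\sqrt{2/\pi}$, gives
$$nE\sup_{s\in S}\{\nu_n(s)-\lambda|s|_1\}\le\sqrt{2\pi}\,E\sup_{s\in S}\Big\{\sum_ig_i\log s(Y_i|x_i)-4B\Lambda|s|_1\Big\}.$$
Write $\log s_\xi(Y_i|x_i)=\log\sum_re^{u_{i,r}}$, where
$$u_{i,r}=c_r-\tfrac12|Y_i-\beta_rx_i|^2_{\Sigma_r^{-1}},\qquad c_r=\log\pi_r-\tfrac12\log\det(2\pi\Sigma_r).$$
The map $u\mapsto\log\sum_re^{u_r}$ is $1$-Lipschitz for the Euclidean norm. Apply the Sudakov--Fernique inequality conditionally on the responses. The last expected supremum is at most
$$\sum_{r=1}^kE\sup_{\pi_r,\beta_r,\Sigma_r}\Big\{\sum_ig_{i,r}u_{i,r}-4B\Lambda|\beta_r|_1\Big\},$$
where $|\beta_r|_1$ is the sum of the absolute values of the entries.

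Fix $r$. Expand the quadratic form, and apply Lemma \ref{lpair} to each pair $(z,z')$, with the multipliers $g_{i,r}$. Writing $\beta_{r,z}$ for the rows of $\beta_r$, we get
\begin{align*}
\sum_ig_{i,r}u_{i,r}&\le c_r\sum_ig_{i,r}+\frac12\sum_{z,z'}|(\Sigma_r^{-1})_{z,z'}|\Big(R_{z,z'}+4\Lambda\big(|\beta_{r,z}|_1+|\beta_{r,z'}|_1\big)\Big)\\
&\le c_r\sum_ig_{i,r}+\frac{A_\Sigma}2\sum_{z,z'}R_{z,z'}+4B\Lambda|\beta_r|_1.
\end{align*}
By Hadamard's inequality for $\Sigma_r$ and $\Sigma_r^{-1}$, the number $c_r$ lies in an interval of length
$$\tau=\log(1/a_\pi)+\tfrac q2\log(A_\Sigma\tilde A_\Sigma)\le\log(1/a_\pi)+\tfrac12qA_\Sigma V^2.$$
So $E\sup c_r\sum_ig_{i,r}\le\tau\sqrt{n/(2\pi)}$. Altogether,
$$nE\sup_{s\in S}\{\nu_n(s)-\lambda|s|_1\}\le k\sqrt n\,\big(\tau+6\sqrt\pi\,q^2A_\Sigma V^2\big).$$
Since $6\sqrt\pi+\frac12\le12$, the result follows.\qed

\subsection{Proof of Proposition \ref{phid}}
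\emph{Choice of $\delta$.} The zero rows prevent an estimator from gaining much by changing the covariances. For $s=s_\xi\in S$, put
$$K(s)=KL\Big(\varphi_\Sigma,\sum_r\pi_r\varphi_{\Sigma_r}\Big),\qquad\omega(s)=\max_r\sup_{y\in\R^q,\ |\mu|_\infty\le A}\frac{|\log\varphi_{\Sigma_r}(y-\mu)-\log\varphi_\Sigma(y-\mu)|}{1+|y|_2^2}.$$
Both are continuous functions of $(\pi_r,\Sigma_r)_r$, which ranges over a compact set independent of $n$.

If $K(s)=0$, the second and fourth moments in each direction $y$ give $\sum_r\pi_r(y^t\Sigma_ry-y^t\Sigma y)^2=0$. All the $\Sigma_r$ then equal $\Sigma$, so $\omega(s)=0$. Let $\Gamma=1+q(A^2+\tilde A_\Sigma)$. By compactness, $\omega$ is bounded, and $K$ is bounded away from zero on $\{\Gamma\omega\ge1\}$. We can thus fix $\delta\in(0,1/2]$ such that $\delta(\Gamma\omega-1)\le K/2$ on $S$. Since $\delta_n\le\delta$,
\begin{equation}\label{freeze}
(1-\delta_n)K(s)-\delta_n\Gamma\omega(s)\ge-\delta_n\qquad(s\in S).
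\end{equation}
A mixture is bounded by the largest of its component densities. Hence
\begin{equation}\label{point}
\log\frac{\varphi_\Sigma(e)}{s(M+e|x_i)}\ge F\big((\beta_rx_i)_r;M,e\big)-\omega(s)\big(1+|M+e|_2^2\big).
\end{equation}
Note that $E(1+|M+e_i|_2^2)\le\Gamma$ for every fixed $M$ with $|M|_\infty\le A$.

\smallskip\noindent\emph{Proof of \eqref{test}.} Let $i\le N$, and let $\hat\mu_i$ be the $k$-tuple of means of $\hat s$ at $x_i$. From $s_0(M_{l,i}+e|x_i)\ge\varphi_\Sigma(e)/k$ and \eqref{point},
$$KL\big(s_0(\cdot|x_i),\hat s(\cdot|x_i)\big)\ge\frac1k\sum_{l=1}^kE_{e_i'}F(\hat\mu_i;M_{l,i},e_i')-\log k-\Gamma\omega(\hat s).$$
Condition on the labels. If $l\ne Z_i$, then $M_{l,i}$ is independent of the data, and uniform on $2k$ points at mutual $\Omega$-distances at least $2W$. By Lemma \ref{lquant} with $\sigma=1$, each of these $k-1$ terms has expectation at least $W^2/2-kW$. The terms $l=Z_i$, averaged over $i$, give $\EE\,T'(\hat s)$. The rows $i>N$ contribute $(1-\delta_n)K(\hat s)$ to $KL_n$. We conclude with \eqref{freeze}.

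\smallskip\noindent\emph{Proof of \eqref{train}.} Add $\frac1n\sum_{i\le n}\log\varphi_\Sigma(e_i)$ to the Lasso criterion. Let $s^\circ\in S$ have weights $1/k$, covariances $\Sigma$ and means $4rw$ for $i\le N$. Using the constant column, $\lambda|s^\circ|_1\le\lambda kqA=o(1)$. Each $M_i$ is at $\Omega$-distance $W$ from a mean of $s^\circ$. The expected criterion of $s^\circ$ is therefore at most
$$\delta_n(W^2/2+\log k)+o(1).$$

For $\hat s$, apply \eqref{point} on the rows $i\le N$. Since $\omega$ is bounded, the law of large numbers gives
$$\EE\Big[\omega(\hat s)\frac1N\sum_{i\le N}(1+|Y_i|_2^2)\Big]\le\Gamma\,\EE\,\omega(\hat s)+o(1).$$
On the rows $i>N$, the log-densities form a compact continuous family with an integrable envelope, so the uniform law of large numbers holds in $L^1$. The expected criterion of $\hat s$ is therefore at least
$$\delta_n\EE\,T(\hat s)+\EE\big[(1-\delta_n)K(\hat s)-\delta_n\Gamma\omega(\hat s)\big]+\lambda\EE|\hat s|_1-o(1).$$
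It does not exceed that of $s^\circ$. Use \eqref{freeze} and divide by $\delta_n$.\qed

\subsection{Proof of Proposition \ref{pgain}}
For $y\in\R^q$, let $y^\circ$ be $y$ with its first $q_1$ coordinates set to zero. Let $|\mu_r|_\infty\le A$, and let $M$ be a multiple of $w$. Write $\mu_r=\mu_r^\circ+h_r$ and $\Delta_r=M-\mu_r^\circ$. By \eqref{arrow}, we have $|h_r|_2\le H$, $|\Delta_r|_\Omega=|\Delta_r|_2$ and
$$\langle\Delta_r,h_r\rangle_\Omega=\rho\,(u^t\Delta_r)(v^th_r)\le\rho H|\Delta_r|_2\le\frac{\rho HW}2+\frac{\rho H}{2W}|\Delta_r|_2^2.$$
Put $\alpha=1-\rho H/W\in[1/2,1]$ and $\zeta=(\Omega e)^\circ/\alpha$. Expand $F$ using $M-\mu_r=\Delta_r-h_r$, and drop the nonnegative term $|h_r|_\Omega^2/2$. This gives
\begin{equation}\label{profile}
F(\mu;M,e)\ge\alpha F^\circ(\mu^\circ;M,\zeta)-\frac{\rho HW}2-A\sum_{z\le q_1}|(\Omega e)_z|,
\end{equation}
where
$$F^\circ(\mu^\circ;M,\zeta)=\min_r\Big\{\tfrac12|\Delta_r|_2^2+\zeta^t\Delta_r\Big\}=\tfrac12\min_r|M+\zeta-\mu_r^\circ|_2^2-\tfrac12|\zeta|_2^2.$$

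The vector $\Omega e_i$ has covariance $\Omega$. So the last sum in \eqref{profile} has expectation at most $q_1$, and $\zeta_i$ has covariance $\alpha^{-2}I$ on the last $q-q_1$ coordinates. By Lemma \ref{lquant} with $\sigma=2$, for every fixed $\mu^\circ$,
$$\EE F^\circ(\mu^\circ;M_i,\zeta_i)\ge W^2/2-3kW.$$

Now consider the mixture on $\R^{q-q_1}$ with weights $1/k$, identity covariances and means $\mu_r^\circ$. Its negative log-density at $M+\zeta$ equals $F^\circ$, plus a term which does not depend on $\mu^\circ$, plus a term in $[0,\log k]$. Apply Proposition \ref{pdev} to this model and to the $N$ independent responses $M_i+\zeta_i$. Here $\K=\{I\}$, $A_\Sigma=\tilde A_\Sigma=B=1$, the norm of the design is $1$, and we may take $V=2A+3$. The proposition bounds a supremum, so it applies to the random coefficients of $\hat s$. We obtain
$$\EE\,\frac1N\sum_{i\le N}F^\circ(\hat\mu_i^\circ;M_i,\zeta_i)\ge\frac{W^2}2-3kW-\log k-21V\sqrt{\frac{\log(4p)}N}\,\EE|\hat s|_1-o(1).$$
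Insert this into \eqref{profile}, and use
$$\alpha W^2/2=W^2/2-\rho HW/2,\qquad\log k+Aq_1\le kW,\qquad21\sqrt{\log(4p)/N}\le30\,r_n/\delta_n.$$
This proves the bound for $T$. The same argument, with $e_i'$ in place of $e_i$, proves it for $T'$.\qed

\subsection{Proof of Proposition \ref{pcode}}
Let $m=8t$, where $t$ is a large integer, and let $q=4^m$. Index the coordinates of $\R^q$ by pairs $(y,z)\in\mathbb F_2^m\times\mathbb F_2^m$. The map
$$(\mathcal Hf)(y',z')=2^{-m}\sum_{y,z}(-1)^{y\cdot z'+z\cdot y'}f(y,z)$$
is symmetric and orthogonal. So $\Pi=(I-\mathcal H)/2$ is an orthogonal projector.

First consider $n_0=\binom m{2t+1}$ rows, indexed by the subsets $J\subset\{1,\dots,m\}$ of size $2t+1$. Given bits $(c_J)$, define over $\mathbb F_2$
$$P(z)=\sum_Jc_J\prod_{j\in J}z_j,\qquad\psi_J(z)=\sum_{J'\subset J,\ |J'|\le t}P(z+\mathbf 1_{J'}).$$
For every $z$ we have $\sum_{J'\subset J}P(z+\mathbf 1_{J'})=c_J$. Indeed, the monomial indexed by $J$ equals one for exactly one $J'$. Every other monomial misses some variable of $J$, so its terms cancel in pairs. The subsets of $J$ of size greater than $t$ are the complements of those of size at most $t$. Hence
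\begin{equation}\label{pir}
\psi_J(z)+\psi_J(z+\mathbf 1_J)=c_J.
\end{equation}
Define the row $h_J$ by
$$h_J(y,z)=(-1)^{y\cdot(z+\mathbf 1_J)+\psi_J(z)}.$$
In $(\mathcal Hh_J)(y',z')$, the sum over $y$ vanishes unless $z=z'+\mathbf 1_J$. By \eqref{pir},
$$(\mathcal Hh_J)(y',z')=(-1)^{y'\cdot(z'+\mathbf 1_J)+\psi_J(z'+\mathbf 1_J)}=(-1)^{c_J}h_J(y',z').$$
Thus $\Pi h_J=c_Jh_J$.

For fixed $(y,z)$, the column $(h_J(y,z))_J$ is determined by the values of $P$ on the Hamming ball of radius $t$ around $z$. This ball has $n_1=\sum_{j\le t}\binom mj$ points. For $N=\ell n_0$, repeat the construction on $\ell$ groups of rows. Let $\mathcal U$ consist of $(1,\dots,1)$ and of all the columns obtained as $c$ varies. Then $|\mathcal U|\le1+q2^{\ell n_1}$, so $\log|\mathcal U|\le\ell n_1=Nn_1/n_0$ for large $\ell$.

Let $\mathrm h$ be the binary entropy function. The usual bounds on binomial coefficients give
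$$n_0\ge\binom m{2t}\ge\frac{2^{m\,\mathrm h(1/4)}}{m+1},\qquad n_1\le2^{m\,\mathrm h(1/8)}.$$
Since $\mathrm h(1/4)-\mathrm h(1/8)=0.2677\ldots>4/15$, we have $n_0/n_1\ge16q^{2/15}$ for all large $t$.\qed

\section{Some technical lemmas}\label{s5}
\subsection{An interpolating design}
The next lemma is an explicit substitute for a known property of random sign matrices \cite{LPRT}.

\begin{lem}\label{ldesign}
Let $N=d\ell$. There is a set of at most $2^{d+2}\ell^2$ vectors of $\{-1,1\}^N$, containing $(1,\dots,1)$, such that every $f\in[-1,1]^N$ is a linear combination of them with coefficients of $\ell_1$-norm at most $\sqrt{3\ell}$.
\end{lem}
\begin{proof}
Let $\mathbb F$ be a field of characteristic two with $\ell<|\mathbb F|\le2\ell$, and let $\alpha_1,\dots,\alpha_\ell$ be distinct nonzero elements. For $b,b'$ independent and uniform in $\mathbb F$, the signs $h_j=(-1)^{\mathrm{Tr}(b\alpha_j+b'\alpha_j^3)}$ are uniform and four-wise independent. This is the BCH construction of \cite{ABI}.

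Take all the vectors $(\epsilon_1h,\dots,\epsilon_dh)$, where $\epsilon\in\{-1,1\}^d$ and $h$ is as above. Let $y=(y^{(1)},\dots,y^{(d)})\in(\R^\ell)^d$. The variable $h^ty^{(j)}$ has second moment $|y^{(j)}|_2^2$ and fourth moment at most $3|y^{(j)}|_2^4$. By H\"older's inequality,
$$\max_{\epsilon,h}\sum_j\epsilon_jh^ty^{(j)}\ge\sum_jE|h^ty^{(j)}|\ge\sum_j\frac{|y^{(j)}|_2}{\sqrt3}\ge\frac{|y|_1}{\sqrt{3\ell}}.$$
Comparing support functions, the convex hull of our vectors contains $(3\ell)^{-1/2}[-1,1]^N$.
\end{proof}

\subsection{A quantization bound}
\begin{lem}\label{lquant}
In a Euclidean space, let $M$ be uniform on $2k$ points at mutual distances at least $2W$, where $W\ge1$. Let $\zeta$ be independent of $M$, with $E\langle\zeta,y\rangle^2\le\sigma^2|y|^2$ for all $y$. For all $\mu_1,\dots,\mu_k$,
$$E\min_r\Big\{\tfrac12|M-\mu_r|^2+\langle\zeta,M-\mu_r\rangle\Big\}\ge\frac{W^2}2-\frac{(1+k\sigma^2)W}2.$$
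\end{lem}
\begin{proof}
Assign each of the $2k$ points to a nearest $\mu_r$. If $\mu_r$ receives $j\ge1$ points, the sum of their squared distances to $\mu_r$ is at least $\frac1j\binom j2(2W)^2=2(j-1)W^2$. Summing over $r$ gives at least $2kW^2$. Hence $E\min_r|M-\mu_r|^2\ge W^2$.

Write $M-\mu_r=|M-\mu_r|\,y_r$ with $|y_r|=1$. Then
$$\langle\zeta,M-\mu_r\rangle\ge-\frac{|M-\mu_r|^2}{2W}-\frac W2\sum_{r'}\langle\zeta,y_{r'}\rangle^2.$$
The expectation in the statement is thus at least $\frac12(1-1/W)W^2-\frac12k\sigma^2W$.
\end{proof}

\subsection{The process attached to two coordinates}
\begin{lem}\label{lpair}
Let $Y_i$ and $V$ be as in Proposition \ref{pdev}, and let $g_i$ be independent standard normal variables, independent of the responses. Let $\Lambda>0$ satisfy $\Lambda\ge2V\|x\|_{\max,n}\sqrt{n\log(4p)}$. For $b,b'\in\R^p$ such that $|b^tx_i|\le A$ and $|b'^tx_i|\le A$ for all $i$, put
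$$X(b,b')=\sum_{i=1}^ng_i(Y_{i,z}-b^tx_i)(Y_{i,z'}-b'^tx_i).$$
Then $R_{z,z'}=\sup_{b,b'}\{|X(b,b')|-4\Lambda(|b|_1+|b'|_1)\}$ is nonnegative, and $ER_{z,z'}\le6\sqrt{2n}\,V^2$.
\end{lem}
\begin{proof}
Taking $b=b'=0$ shows that $R_{z,z'}\ge0$. Let $Z(m)$ be the supremum of $X$ over the admissible pairs with $|b|_1+|b'|_1\le m$. As a function of $(b^tx_i,b'^tx_i)$, the $i$th product is Lipschitz with constant $U_i$, where
$$U_i^2=(|Y_{i,z}|+A)^2+(|Y_{i,z'}|+A)^2,\qquad EU_i^2\le2V^2.$$
Given the responses, compare $X$ with $\sum_iU_i(g_ib^tx_i+g_i'b'^tx_i)$, where $(g_i')$ is an independent copy of $(g_i)$. The supremum of this process is at most $m$ times a maximum of $4p$ centered Gaussian variables. By the Sudakov--Fernique inequality,
$$EZ(m)\le m\sqrt{2\log(4p)}\;E\Big(\sum_iU_i^2\max_jx_{i,j}^2\Big)^{1/2}\le\Lambda m.$$

The $i$th term of $X$ is bounded in absolute value by $|g_i|(|Y_{i,z}|+A)(|Y_{i,z'}|+A)$, whose second moment is at most $V^4$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} bounds a variance by half the sum of the mean squared changes obtained by resampling one variable. Applied to the pairs $(g_i,Y_i)$, it gives $\operatorname{Var}Z(m)\le\sigma^2:=2nV^4$ for every $m$.

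Put $m_j=2^j\sigma/\Lambda$ for $j\ge0$. If $j\ge1$ and $m_{j-1}<|b|_1+|b'|_1\le m_j$, then
$$X(b,b')-4\Lambda(|b|_1+|b'|_1)\le Z(m_j)-EZ(m_j)-2^j\sigma.$$
Since $(y-c)_+\le y^2/(4c)$ for $c>0$, we get
$$E\Big(\sup_{b,b'}\{X(b,b')-4\Lambda(|b|_1+|b'|_1)\}\Big)_+\le E\big(Z(m_0)\big)_++\sum_{j\ge1}\frac\sigma{2^{j+2}}\le3\sigma.$$
The process $-X$ has the same law as $X$. Hence $ER_{z,z'}\le6\sigma$.
\end{proof}

\end{document}
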